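\documentclass[11pt,a4paper]{article}
\title{Graphical Criteria Determine Which Limits Preserve\\ Hidden-Variable Models with Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\cd}{\,|\,}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dsep}{\perp_d}
\newcommand{\E}{{\mathbf E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\pa}{pa}

\begin{document}

\maketitle

\begin{abstract}
We consider the set of observed distributions generated by a directed acyclic graph with any number of hidden variables, whose sets of children may overlap. Three graphical conditions ensure, respectively, that this set is closed under weak convergence on Polish spaces, that it is closed in total variation on standard Borel spaces, and that it contains those total variation limits which have a density with respect to a product measure. Each condition is also necessary, provided every observed variable is given an instrument of its own and closure is required for all state spaces. In the same sense, the third condition characterizes closure under pointwise convergence of densities with respect to a product measure. The instrumental variable model has this last property, but is not closed in total variation.
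\end{abstract}

\section{Introduction}

\citet{lauritzen:24} proves that conditional independence survives limits in total variation, and hence pointwise limits of densities, although it can be lost in a weak limit. The model of a fully observed directed acyclic graph is therefore closed in total variation. Hidden variables impose further equalities and inequalities \citep{verma:90,pearl:95,evans:16}, so that theorem does not tell us whether a limit can still be generated by the same graph. The question matters for testing. If a distribution lies outside the model but in its total variation closure, then no test based on a finite sample has power against it exceeding its level.

For finite state spaces the hidden variables can be taken to have boundedly many values \citep{rosset:18,fraser:20}, and every such model is compact. \citet[Section~5]{evans:23} lists the lack of an analogous result among the obstacles to treating continuous variables. For general state spaces, conditions for closure are known for conditional independence \citep{barbie:14,boeken:26} and for strategies in games and teams \citep{milgrom:85,saldi:22}.

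We treat arbitrary hidden-variable graphs under three modes of convergence, and give for each mode a graphical condition that implies closure. The conditions are also necessary for closure on all state spaces once each observed variable is given its own instrument, that is, an independent observed cause acting on that variable alone. For graphs without instruments we prove only sufficiency. In the presence of hidden variables, total variation convergence and convergence of densities with respect to a product measure lead to different criteria, and each can fail to preserve the model.

The main tool is Lemma~\ref{lem:cluster}, which constructs hidden variables for a limit from an exchangeable array. It plays the role that weak compactness in $L_2$ has in \citet{lauritzen:24}.

\section{Preliminaries}

A \emph{graph} $G$ consists of a finite set $V$ of observed vertices, an acyclic set of arrows between them, and a family $\EE$ of nonempty subsets of $V$ that includes all singletons. Each $e\in\EE$ is a hidden vertex without parents, whose children are the elements of $e$. The singletons provide private noise. We write $\dsep$ for $d$-separation in the resulting directed graph on $V\cup\EE$, and $\pa(v)$ for the \emph{observed} parents of $v$. No vertex is its own ancestor or descendant. Two distinct vertices are \emph{siblings} if they belong to a common $e\in\EE$. The \emph{districts} are the connected components of the sibling relation.

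Given a standard Borel state space for each $v\in V$, the model $\M(G)$ is the set of distributions of solutions to
\begin{equation}\label{eq:sem}
X_v=f_v\bigl(X_{\pa(v)},(U_e)_{e\ni v}\bigr),\qquad v\in V,
\end{equation}
where the \emph{mechanisms} $f_v$ are measurable and the $U_e$ are independent and uniform on $[0,1]$. These are the marginal models of \citet{evans:16}, who shows that allowing hidden vertices to have parents gives no further models. In any member of $\M(G)$, $d$-separation implies conditional independence. We use freely that a uniform variable can be split into countably many independent ones and can simulate any Markov kernel.

The \emph{augmented graph} $G^+$ has, for each $v\in V$, a further observed vertex $v^*$ with no parents in $V$, no siblings, and the single child $v$. We call $v^*$ the \emph{instrument} of $v$. It acts as a randomized regime indicator, in the manner of \citet{dawid:02}, whose effect on the mechanism at $v$ is unrestricted. If all instruments have one-point state spaces, then $\M(G^+)$ reduces to $\M(G)$.

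We write $\Vert P-Q\Vert=\sup_F|P(F)-Q(F)|$. The theorem of \citet{lauritzen:24} states that if $\Vert P_n-P\Vert\to0$, then every conditional independence that holds under all $P_n$ also holds under $P$.

\subsection*{Factorization over districts}

Fix probability measures $\mu_v$ on the state spaces, and put $\mu_A=\bigotimes_{v\in A}\mu_v$ and $\mu=\mu_V$. The \emph{partial density} of a measure or kernel is the density of its absolutely continuous part with respect to the relevant $\mu_A$. Disintegrations and Lebesgue decompositions of kernels can be chosen jointly measurable \citep[Chapter~1]{kallenberg:17}. The partial density of a composition $k\otimes k'$ is the product of the two partial densities, since each term involving a singular part is singular.

Order $V$ so that parents precede children. For $v$ in a district $D$, put
$$D_v=\{w\in D: w\le v\},\qquad B_v=\bigl(D_v\cup\pa(D_v)\bigr)\setminus\{v\}.$$
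Given mechanisms generating $P$, let $Q_D(\dd x_D\cd x_{V\setminus D})$ be the law obtained by solving (\ref{eq:sem}) for $v\in D$ with all other observed variables held fixed. The following is the factorization of \citet{tian:02} for general state spaces.

\begin{lemma}\label{lem:factor}
There are kernels $k_v(\dd x_v\cd x_{B_v})$ such that $P=\bigotimes_{v\in V}k_v$, and $Q_D=\bigotimes_{v\in D}k_v$ for every district $D$. If $v$ precedes all its siblings, then $k_v$ can be taken to be the law of $f_v(x_{\pa(v)},(U_e)_{e\ni v})$. The partial density of $P$ is the product of the partial densities of the $Q_D$.
\end{lemma}

\begin{proof}
Put $U_D=(U_e)_{e\subseteq D}$. We go through the vertices in order and maintain for each district a kernel $\pi_D$ from the values seen so far to $U_D$, starting with the uniform distribution. At $v\in D$, let $k_v$ be the image of $\pi_D$ under $f_v(x_{\pa(v)},\cdot)$. Then replace $\pi_D$ by its conditional distribution given that this function takes the value $x_v$. The kernel $k_v$ depends only on $x_{B_v}$, and hidden variables that have not yet been used remain uniform and independent of the rest.

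By induction, $X_{\le v}$ has law $\bigotimes_{w\le v}k_w$, and given $X_{\le v}$ the vectors $U_D$ are independent with laws $\pi_D$. The same induction with the variables outside $D$ held fixed gives the formula for $Q_D$. The last assertion follows by multiplying partial densities.
\end{proof}

\subsection*{Messages in a continuous variable}

A continuous variable with a prescribed law can carry a message to anyone who shares a key with its sender. This phenomenon underlies the conjecture of \citet{pearl:95} proved by \citet{gunsilius:21}. We need a version with several receivers.

\begin{lemma}\label{lem:code}
Let $\lambda$ be a nonatomic probability measure, and let $k$ be a Markov kernel between standard Borel spaces with $k(\cdot\cd z)\ll\lambda$ for every $z$. Let $K^1,\ldots,K^r$ be independent uniform variables. There are measurable functions $h,d_1,\ldots,d_r$ such that, for every $z$, the variable $X=h(z,K^1,\ldots,K^r)$ has law $k(\cdot\cd z)$ and satisfies $d_j(X,K^j)=z$ almost surely for all $j$.
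\end{lemma}

\begin{proof}
We may assume that $z\in[0,1)$ and that $\lambda$ is fair coin tossing on $\{0,1\}^{\mathbb N}$. Regard $K^1,\ldots,K^r$ as $r$ interleaved subsequences of an independent uniform sequence $K_1,K_2,\ldots$. Put $W_i=K_i+z \bmod 1$ and define recursively $X_i=\mathbf 1\{W_i<t_i\}$, where $t_i$ is the conditional probability under $k(\cdot\cd z)$ that digit $i$ equals one, given the earlier digits. Then $X$ has the required law.

By martingale convergence, $2^i$ times the $k(\cdot\cd z)$-probability of the cylinder $[X_1,\ldots,X_i]$ tends almost surely to a positive finite limit. Ratios of consecutive terms thus tend to one, so $t_i\to1/2$. Along each of the $r$ subsequences, the indices with $X_i\ne\mathbf 1\{W_i<1/2\}$ therefore have asymptotic frequency zero. By the law of large numbers, the averages of $X_i\exp(2\pi\mathrm{i}K_i)$ along that subsequence converge to $(\mathrm{i}/\pi)\exp(-2\pi\mathrm{i}z)$, which determines $z$.
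\end{proof}

\subsection*{Cluster points of local kernels}

Let $O$ be a finite partially ordered set of \emph{inputs} with standard Borel state spaces, and let $H$ be a finite set of \emph{sources}. A \emph{network} has finitely many parties $a$. Each has a compact metric output space, a set $H_a\subseteq H$, and a set $O_a\subseteq O$ that contains all predecessors of its elements. A kernel $Q$ is \emph{local} if there are measurable $f_a$ such that $Q(\cdot\cd x)$ is the law of
$$\bigl(f_a(x_{O_a},U_{H_a})\bigr)_a$$
for independent uniform $U_h$, $h\in H$. A law $\nu$ of the inputs is \emph{recursive} if it can be generated as $X_o=g_o(X_{<o},Z_o)$ with independent uniform $Z_o$, where $X_{<o}$ refers to the partial order. Product measures are recursive for the trivial order.

\begin{lemma}\label{lem:cluster}
Let $\nu$ be recursive and let $Q_1,Q_2,\ldots$ be local kernels of a fixed network. Then there is a local kernel $Q$ such that $Q(\cdot\cd x)$ is a weak cluster point of the sequence $Q_n(\cdot\cd x)$ for $\nu$-almost every $x$.
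\end{lemma}

\begin{proof}
Write $X=g(Z)$ for the recursion generating $\nu$, and put $S=O\sqcup H$ and $S_a=O_a\cup H_a$. Take independent uniform variables $Z_o(i)$ and $U_h(i)$, $i\in\mathbb N$. For $\bi\in\mathbb N^S$, put $Z(\bi)=(Z_o(i_o))_{o\in O}$, and let $Y^n(\bi)$ be the vector of outputs of the functions defining $Q_n$ at the inputs $g(Z(\bi))$ and the sources $U_h(i_h)$. Since $O_a$ contains the predecessors of its elements, $Y^n_a(\bi)$ depends on $\bi$ only through $\bi_{S_a}$.

The arrays $(Z(\bi),Y^n(\bi))_{\bi}$ take values in a compact metric space, so a subsequence converges in distribution to an array $(Z(\bi),Y(\bi))_{\bi}$. The limit is invariant in law under separate permutations of each index. By the Aldous--Hoover theorem for such arrays \citep[Corollary~7.23]{kallenberg:05}, it has a representation
$$\bigl(Z(\bi),Y(\bi)\bigr)=F\bigl(\xi_T(\bi_T):T\subseteq S\bigr)$$
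with $F$ measurable and all $\xi_T(\bi_T)$ independent and uniform. If $\bi$ and $\bi'$ agree exactly on $S_a$, then $Y_a(\bi)$ and $Y_a(\bi')$ are equal, and they are also conditionally independent given the $\xi_T(\bi_T)$ with $T\subseteq S_a$. Hence they are almost surely functions of these variables. The same argument applies to $Z_o$. Suppressing the indices, we obtain
\begin{equation}\label{eq:array}
Y_a=F_a(\xi_T:T\subseteq S_a),\qquad Z_o=F_o(\xi_\emptyset,\xi_{\{o\}}).
\end{equation}

Set all input indices equal to one. Put $\Xi=(\xi_T:T\subseteq O)$ and let $\Lambda$ be the conditional law of $Y$ given $\Xi$. Let $Y^{(j)}$ be the output with all source indices equal to $j$. In the limiting array the $Y^{(j)}$ are independent with law $\Lambda$ given $\Xi$. In the $n$th array they are independent with law $Q_n(\cdot\cd X)$ given $Z$, where $X=g(Z)$. For continuous $\psi$ and $\varphi_j$ we therefore have, along the subsequence,
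$$\E\Bigl\{\psi(Z)\prod_{j=1}^m\int\varphi_j\,\dd Q_n(\cdot\cd X)\Bigr\}\longrightarrow
\E\Bigl\{\psi(Z)\prod_{j=1}^m\int\varphi_j\,\dd\Lambda\Bigr\}.$$
By the Stone--Weierstrass theorem, $(Z,Q_n(\cdot\cd X))$ converges in distribution to $(Z,\Lambda)$.

Let $\rho$ metrize weak convergence of output laws, and put
$$\Phi_m(z,\lambda)=\inf_{n\ge m}\rho\bigl(\lambda,Q_n(\cdot\cd g(z))\bigr).$$
This function is bounded, measurable in $z$, and Lipschitz in $\lambda$. Thus $z\mapsto\Phi_m(z,\cdot)$ takes values in a separable Banach space of continuous functions, and it can be approximated in $L_1$ by continuous maps. As the law of $Z$ does not depend on $n$, it follows that
$$\E\,\Phi_m(Z,\Lambda)=\lim_n\E\,\Phi_m\bigl(Z,Q_n(\cdot\cd X)\bigr)=0.$$
This holds for all $m$, so $\Lambda$ is almost surely a cluster point of $Q_n(\cdot\cd X)$.

It remains to remove the randomness in $\Xi$ that is not determined by $X$. The sequence $(Z_o(i))_i$ is still independent and uniform in the limit. By the law of large numbers, $Z_o$ is therefore uniform also conditionally on $\xi_\emptyset$. Hence $X$ is independent of $\xi_\emptyset$. Going through the equations
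$$X_o=g_o\bigl(X_{<o},F_o(\xi_\emptyset,\xi_{\{o\}})\bigr)$$
in order, we see that given $(\xi_\emptyset,X)$ the $\xi_{\{o\}}$ are independent, and that the conditional law of $\xi_{\{o\}}$ depends only on $(\xi_\emptyset,X_{\le o})$. Without changing the joint law we may thus write
$$\xi_{\{o\}}=b_o(\xi_\emptyset,X_{\le o},R_o)$$
with new independent uniform variables $R_o$. Let $R$ consist of the $R_o$ and of the $\xi_T$ with $T\subseteq O$ and $|T|\ne1$. Then $R$ is independent of $X$ and $\Lambda=\Lambda(X,R)$. By Fubini's theorem we can fix $r$ such that $\Lambda(x,r)$ is a cluster point of $Q_n(\cdot\cd x)$ for $\nu$-almost every $x$.

Finally, assign each $T\not\subseteq O$ to one source in $T\cap H$, and let the new $U_h$ consist of the $\xi_T$ assigned to $h$. With $R=r$, equation (\ref{eq:array}) expresses $Y_a$ as a function of $x_{O_a}$ and $U_{H_a}$. So $Q(\cdot\cd x)=\Lambda(x,r)$ is local.
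\end{proof}

\section{The main result}

\begin{theorem}\label{thm:main}
Let $G$ be a graph with hidden variables and let $G^+$ be its augmented graph.
\begin{enumerate}
\item[(i)] $\M(G^+)$ is closed under weak convergence for all Polish state spaces if and only if $G$ has no arrows between observed vertices.
\item[(ii)] $\M(G^+)$ is closed in total variation for all standard Borel state spaces if and only if, for any two distinct vertices $a,b$ in the same district of $G$, the vertex $a$ is not an ancestor of $b$ and
\begin{equation}\label{eq:parents}
\pa(a)\setminus\pa(b)\;\dsep\;\pa(b)\setminus\pa(a)\;\cd\;\pa(a)\cap\pa(b).
\end{equation}
\item[(iii)] $\M(G^+)$ contains, for all standard Borel state spaces, every total variation limit of its members that has a density with respect to a product of $\sigma$-finite measures, if and only if the following holds in $G$: whenever a vertex has a child in its own district, all its siblings are among its children.
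\end{enumerate}
In each case the graphical condition implies the same closure property for $\M(G)$.
\end{theorem}

The last assertion follows by taking constant instruments. The conditions in (ii) and (iii) pass from $G$ to $G^+$. For (iii) this is immediate. For (ii), a connecting path violating (\ref{eq:parents}) in $G^+$ consists of ancestors of $a$ or $b$. It therefore avoids $a$ and $b$, and so contains no instrument.

For sufficiency in (ii) and (iii) it is thus enough to prove closure of $\M(G)$ for every graph satisfying the condition. We may then take all state spaces to be $[0,1]$, since each is isomorphic to a Borel subset of $[0,1]$ and mechanisms can be changed on null sets.

In the counterexamples, variables that are not mentioned are constant, a vertex with several tasks reports a tuple, and bits are added modulo two. A \emph{key} shared by two siblings is an independent component of a hidden variable common to them.

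\begin{proof}[Proof of (i)]
Suppose that $G$ has no arrows, and embed the state spaces homeomorphically in the Hilbert cube. Every member of $\M(G^+)$ is the output law of a network without inputs, in which the noise $U_{\{v^*\}}$ is used by $v^*$ and $v$ only. By Lemma~\ref{lem:cluster}, a weak limit is an output law of the same network. This law is unchanged if $v$ redraws $U_{\{v^*\}}$ from its conditional distribution given $X_{v^*}$. Hence the limit belongs to $\M(G^+)$.

If $v\to w$, let $X_{v^*}$ be a fair bit and put $X_v=X_{v^*}/n$ and $X_w=nX_v$. In the weak limit $X_v=0$ and $X_w=X_{v^*}$. This is not in the model, since $v^*$ affects other vertices only through $v$.
\end{proof}

\begin{proof}[Proof of sufficiency in (ii)]
Let $P_n\in\M(G)$ and $\Vert P_n-P\Vert\to0$. Fix a district $D$ and put $W=\pa(D)$. By the condition on ancestors, $W$ contains no vertex of $D$ and no descendant of $D$. In any solution to (\ref{eq:sem}), $X_W$ is therefore independent of $U_D$.

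We first show that the marginal $P_W$ is recursive for a suitable order. Call $L,M\subseteq V$ \emph{compatible} if $L\setminus M\dsep M\setminus L\cd L\cap M$. Recall that $d$-separation satisfies the semigraphoid axioms together with intersection and composition \citep{pearl:88}. For $l\notin M$, the sets $C\subseteq M$ with $l\dsep M\setminus C\cd C$ are closed under enlargement by weak union, and under intersection by the intersection axiom. They are thus the sets containing a smallest one, $C_l$. By composition, $L$ is compatible with $M$ exactly when $C_l\subseteq L$ for every $l\in L\setminus M$. The sets compatible with a given $M$ are consequently closed under unions and intersections. Applying this twice, starting from (\ref{eq:parents}), shows that any two sets in the lattice generated by $\pa(a)$, $a\in D$, are compatible.

For nonempty $A\subseteq D$, let $W_A$ consist of the vertices whose set of children in $D$ is exactly $A$. List the sets $A$ by decreasing size. The sets
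$$L=\bigcap_{a\in A}\pa(a),\qquad M=\bigcup_{A'\text{ before }A}\;\bigcap_{a\in A'}\pa(a)$$
are compatible. Here $M$ is the union of the earlier blocks $W_{A'}$, while $L\setminus M=W_A$ and $L\cap M$ is the union of the blocks with $A'\supsetneq A$. So under every $P_n$, the block $X_{W_A}$ is independent of the earlier blocks given those with $A'\supsetneq A$. By the theorem of \citet{lauritzen:24}, the same holds under $P$. Thus $P_W$ is recursive when the blocks are ordered by reverse inclusion.

The vertices of $D$ form a network with these blocks as inputs, in which $a$ sees the blocks with $A\ni a$. The mechanisms of $P_n$ define a local kernel $Q_n$ of this network, and $Q_n$ is a version of the conditional law of $X_D$ given $X_W$ under $P_n$. If $Q$ is the corresponding conditional law under $P$, then
$$\int\Vert Q_n(\cdot\cd x)-Q(\cdot\cd x)\Vert\,P_W(\dd x)=\Vert P_W\otimes Q_n-P_{W\cup D}\Vert\le2\Vert P_n-P\Vert.$$
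Along a subsequence, $Q_n(\cdot\cd x)\to Q(\cdot\cd x)$ for $P_W$-almost every $x$. Lemma~\ref{lem:cluster}, applied to this subsequence, gives mechanisms for $D$ that generate $Q(\cdot\cd x)$ for $P_W$-almost every $x$.

Do this for every district, and let $P'\in\M(G)$ be generated by the resulting mechanisms. We show by induction that $P$ and $P'$ agree on $X_{\le v}$. Let $v\in D$ and suppose they agree on $X_{<v}$. Under both measures, the conditional law of $X_{D_v}$ given $X_{\pa(D_v)}$ is the one generated by the new mechanisms. As $\pa(D_v)$ precedes $v$, the measures agree on $(X_v,X_{B_v})$. Both also satisfy
$$X_v\cip X_{<v}\cd X_{B_v}.$$
For $P'$ and all $P_n$ this follows from Lemma~\ref{lem:factor}, and it passes to $P$ by \citet{lauritzen:24}. This completes the induction, so $P=P'$.
\end{proof}

\begin{proof}[Proof of necessity in (ii)]
Let $\TT=\mathbb R/\mathbb Z$ and fix an irrational $\alpha$. No measurable $c:\TT\to\{0,1\}$ satisfies
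\begin{equation}\label{eq:colour}
c(z+\alpha)=c(z)+1
\end{equation}
almost everywhere, since it would be invariant under the ergodic rotation by $2\alpha$. On the other hand, choose positive integers $j_n$ with $j_n\alpha\to1/2$ in $\TT$. Then $c_n(z)=\mathbf 1\{j_nz\in[0,1/2)\}$ satisfies (\ref{eq:colour}) outside a set of measure $\varepsilon_n\to0$.

Let $a,b$ be vertices of a district $D$ for which the condition fails. Join them by a path $a=a_0,\ldots,a_m=b$ of distinct vertices, with consecutive ones being siblings.

\medskip\noindent\emph{Case 1: $a$ is an ancestor of $b$.}
Let $a_{i-1}$ and $a_i$ share a fair bit $K_i$ as a key. Let $X_{a^*}=(Z,Y)$, where $Z$ is uniform on $\TT$ and $Y$ is an independent fair bit. The vertex $a$ reports
$$M=Z+B\alpha,\qquad\text{where } B=c_n(Z)+Y+K_1\in\{0,1\},$$
and $M$ is copied along a directed path to a parent of $b$. For $0<i<m$, the vertex $a_i$ reports $\beta_i=K_i+K_{i+1}$, and $b$ reports $\beta_m=K_m+c_n(M)$.

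The variables $Z,Y,B,\beta_1,\ldots,\beta_{m-1}$ are independent and uniform. Whenever $c_n$ satisfies (\ref{eq:colour}) at $Z$, we have $\sum_i\beta_i=Y$. The resulting laws are therefore within $\varepsilon_n$ of a fixed law $P$ under which this equation always holds.

Suppose that $P\in\M(G^+)$, and let $U$ collect the hidden variables of $G$. Since $a^*$ acts only through $X_a=M$, we have $\sum_i\beta_i=d(M,U)$ for a measurable $d$. Moreover $M\in\{Z,Z+\alpha\}$, and $Y$ is independent of $(Z,U)$. For almost all $(z,u)$, both values of $Y$ must then occur among $d(z,u)$ and $d(z+\alpha,u)$. So $d(\cdot,u)$ solves (\ref{eq:colour}) for some $u$, a contradiction.

\medskip\noindent\emph{Case 2: no vertex of $D$ is an ancestor of another, and (\ref{eq:parents}) fails.}
Put $C=\pa(a)\cap\pa(b)$. There is a path from some $p\in\pa(a)\setminus C$ to some $q\in\pa(b)\setminus C$ that is $d$-connecting given $C$. Passing to a subpath, we may assume that no interior vertex belongs to either of these two sets.

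Deleting the $k$ colliders leaves $k+1$ segments, numbered from $p$ to $q$. Each has a top vertex from which all its arrows point away. The top vertices draw independent uniform $\theta_0,\ldots,\theta_k\in\TT$, which are copied along their segments. The $j$th collider reports $\Delta_j=\theta_{j-1}-\theta_j$, and this is copied along a directed path into $C$. We modify the last edge so that $q$ reports $\theta_k+B\alpha$ in place of $\theta_k$, where $B$ is an independent fair bit. If that edge points to $q$, then $q$ adds $B\alpha$ itself. Otherwise $q$ draws a uniform value, and its child on the path subtracts $B\alpha$ before using it.

Put $Z=\theta_0$ and $\Delta=(\Delta_1,\ldots,\Delta_k)$. Then $Z$, $B$, and $\Delta$ are independent. By the choice of the path, the parents of $a$ reveal exactly $(Z,\Delta)$, and the parents of $b$ reveal exactly $(Z+B\alpha,\Delta)$. All vertices used so far are ancestors of $a$ or $b$, so none of them belongs to $D$ or descends from it.

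Now let $a_{i-1}$ and $a_i$ share a key $K_i$ that is uniform on the vectors of even weight in $\{0,1\}^3$. For $0<i<m$, the vertex $a_i$ reports $K_i+K_{i+1}$. Denote the sum of these reports by $\Sigma$; it has even weight and is zero if $m=1$. Let the instruments $I=X_{a^*}$ and $J=X_{b^*}$ be uniform on $\{1,2,3\}$, and put
$$X_a=(K_1)_I+c_n(Z),\qquad X_b=(K_m)_J+c_n(Z+B\alpha).$$
We have $K_m=K_1+\Sigma$, and any two coordinates of $K_1$ are independent fair bits. Condition on all observed variables other than $X_a$ and $X_b$. If $I\ne J$, then $X_a$ and $X_b$ are independent fair bits. If $I=J$, then $X_a$ is a fair bit and
\begin{equation}\label{eq:parity}
X_a+X_b=\Sigma_I+B
\end{equation}
whenever $c_n$ satisfies (\ref{eq:colour}) at $Z$. The laws thus converge in total variation to a law $P$ under which (\ref{eq:parity}) holds whenever $I=J$.

Suppose that $P\in\M(G^+)$. Let $\chi_a(Z,\Delta,U_D)$ be the sum of the outputs of the mechanism at $a$ over the three values of its instrument, and define $\chi_b(Z+B\alpha,\Delta,U_D)$ likewise. No vertex of $D$ descends from $a$ or $b$, so $(I,J)$ is independent of $(Z,B,\Delta,\Sigma,U_D)$. We may therefore sum (\ref{eq:parity}) over $I=J\in\{1,2,3\}$, which gives
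$$\chi_a(Z,\Delta,U_D)+\chi_b(Z+B\alpha,\Delta,U_D)=B\quad\text{almost surely}.$$
Since $(\Delta,U_D)$ is independent of $(Z,B)$, we can fix its value so that this remains true. Taking $B=0$ shows that $\chi_a$ and $\chi_b$ agree almost everywhere on $\TT$. Taking $B=1$ shows that they solve (\ref{eq:colour}), again a contradiction.
\end{proof}

\begin{proof}[Proof of sufficiency in (iii)]
Let $P_n\in\M(G)$ converge in total variation to a measure $P$ with density $p$ with respect to $\mu=\bigotimes_v\mu_v$. We may assume that each $\mu_v$ is a probability measure with a nonzero nonatomic part. Let $k^n_v$ be the kernels of Lemma~\ref{lem:factor} for $P_n$, with partial densities $\kappa^n_v$.

The product $\prod_{w\le v}\kappa^n_w$ is the partial density of $X_{\le v}$ under $P_n$, so it converges in $L_1$ to the marginal density $p_{\le v}$. After passing to a subsequence we have, for every $v$,
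\begin{equation}\label{eq:kappa}
\kappa^n_v\longrightarrow\kappa_v:=p_{\le v}/p_{<v}\in(0,\infty)\quad\text{almost everywhere on }\{p>0\}.
\end{equation}
For each district $D$ we shall construct mechanisms whose kernel $Q'_D$ has a partial density satisfying
\begin{equation}\label{eq:goal}
q'_D\ge\prod_{v\in D}\kappa_v\quad\text{almost everywhere on }\{p>0\}.
\end{equation}
By Lemma~\ref{lem:factor}, these mechanisms together generate a probability measure $P'\ge P$. Then $P'=P$, which proves the claim.

\medskip\noindent\emph{Senders.}
Fix $D$. Let $S$ be the set of its vertices that have a child in $D$, and call them \emph{senders}. Put $T=D\setminus S$ and $O=V\setminus T$. All parents of vertices in $D$ belong to $O$. Two senders cannot be siblings, since each would then be a child of the other. The collections $U^s=(U_e)_{e\ni s}$, $s\in S$, are therefore disjoint.

A sender $s$ precedes its siblings, so $k^n_s(\cdot\cd x_{\pa(s)})$ is the law of $f^n_s(x_{\pa(s)},U^s)$. Let $\pi^n_s(\cdot\cd x_s,x_{\pa(s)})$ be the conditional law of $U^s$ given that this function takes the value $x_s$. Generating the senders first gives
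\begin{equation}\label{eq:senders}
Q^n_D=\Bigl(\bigotimes_{s\in S}k^n_s\Bigr)\otimes R_n.
\end{equation}
Here $R_n(\cdot\cd x_O)$ is the law of the outputs in $T$ when the $U^s$ are drawn independently from the $\pi^n_s$ and the remaining hidden variables are uniform. By Lemma~\ref{lem:factor} and (\ref{eq:kappa}), the partial density $r_n$ of $R_n$ tends to $\prod_{t\in T}\kappa_t$ almost everywhere on $\{p>0\}$.

\medskip\noindent\emph{An auxiliary network.}
Let $A_s$ be the set of atoms of $\mu_s$, with the discrete topology, and let $A_s\cup\{\infty\}$ be its one-point compactification. Consider a network with inputs $x_O$, the trivial order, and input law $\mu_O$. Its sources are the $U_e$, $e\subseteq D$, and one new source $L_s$ for each sender. It has two kinds of parties, whose outputs are defined from the $n$th mechanisms as follows.
\begin{itemize}
\item For $s\in S$, the output $Y_s$ is $f^n_s(x_{\pa(s)},U^s)$ if this value is in $A_s$, and $\infty$ otherwise. This party sees $x_{\pa(s)}$ and $U^s$.
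\item For $t\in T$ and each set $J$ of senders that are siblings of $t$, the output $Y_{t,J}$ is computed by $f^n_t$ after replacing each $U^s$, $s\in J$, by a draw from $\pi^n_s(\cdot\cd x_s,x_{\pa(s)})$. The draw is generated from $L_s$ and is the same for all parties. This party sees $x_{\pa(t)\cup\pa(J)}$, the $L_s$ with $s\in J$, and the $U_e$ with $t\in e$ and $e\cap J=\emptyset$.
\end{itemize}
The second definition uses the hypothesis, which gives $J\subseteq\pa(t)$. Denote the resulting local kernel by $N_n$. For an input $x=x_O$, put
\begin{align*}
J_t(x)&=\{s\in S: s\text{ is a sibling of }t\text{ and }x_s\notin A_s\},\\
E_x&=\{Y_s=x_s\text{ for all }s\in S\text{ with }x_s\in A_s\}.
\end{align*}
Whenever $N_n(E_x\cd x)>0$, the measure $R_n(\cdot\cd x)$ is the conditional law of $(Y_{t,J_t(x)})_{t\in T}$ given $E_x$ under $N_n(\cdot\cd x)$.

Let $N$ be the local kernel provided by Lemma~\ref{lem:cluster}. For almost every $x$ there is a subsequence, depending on $x$, along which $N_n(\cdot\cd x)\to N(\cdot\cd x)$ weakly. Define
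$$\gamma_s=\liminf_n\kappa^n_s,\qquad m_s(x_{\pa(s)})=\int_{[0,1]\setminus A_s}\gamma_s\,\dd\mu_s.$$
As $\{Y_s=\infty\}$ is closed, the portmanteau theorem and Fatou's lemma give
\begin{equation}\label{eq:mass}
N(Y_s=\infty\cd x)\ge\liminf_n k^n_s\bigl([0,1]\setminus A_s\cd x_{\pa(s)}\bigr)\ge m_s(x_{\pa(s)})
\end{equation}
for almost every $x$.

\medskip\noindent\emph{The new mechanisms.}
From now on $Y_s$ and $Y_{t,J}$ are computed by the functions defining $N$. Include $L_s$ in the private noise of $s$, and attach a fresh key to each $e\ni s$. A sender reports $X_s=Y_s$ if $Y_s\ne\infty$. Otherwise it draws $X_s$ from the density $\gamma_s/m_s$ on $[0,1]\setminus A_s$, or from the normalized restriction of $\mu_s$ to that set if $m_s=0$. It makes this draw by Lemma~\ref{lem:code}, using the fresh keys and the message $(x_{\pa(s)},L_s)$.

Every sibling of $s$ observes $X_s$ and holds one of these keys, so it can decode the message when $X_s\notin A_s$. Each $t\in T$ can therefore compute $Y_{t,J_t(x)}$, and it reports this value.

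The kernel $Q'_D$ has the form (\ref{eq:senders}), with kernels $k'_s$ and $R'$. We bound their partial densities almost everywhere on $\{p>0\}$. At an atom $x_s$, the partial density of $k'_s$ is $N(Y_s=x_s\cd x)/\mu_s\{x_s\}$. This equals $\kappa_s$ by (\ref{eq:kappa}), since $\{Y_s=x_s\}$ is both open and closed. Outside $A_s$, the partial density is at least $\gamma_s=\kappa_s$ by (\ref{eq:mass}).

Given a report $x_s\in A_s$, the vector $U^s$ is conditioned on $Y_s=x_s$, and $L_s$ is not used in $T$. Given a report $x_s\notin A_s$, the vector $U^s$ is not used in $T$, and $L_s$ remains uniform because the law of the report does not depend on it. Hence $R'(\cdot\cd x)$ is the conditional law of $(Y_{t,J_t(x)})_{t\in T}$ given $E_x$ under $N(\cdot\cd x)$.

The event $E_x$ is open and closed. On $\{p>0\}$, its probability under $N_n$ tends to the positive product of the numbers $\kappa_s\mu_s\{x_s\}$ over the senders with $x_s\in A_s$. Thus $R_n(\cdot\cd x)\to R'(\cdot\cd x)$ weakly along the subsequence belonging to $x$. Fatou's lemma gives, for continuous $\varphi\ge0$,
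$$\int\varphi\,\dd R'(\cdot\cd x)\ge\int\varphi\,\liminf_n r_n\,\dd\mu_T.$$
So the partial density of $R'$ is at least $\prod_{t\in T}\kappa_t$ almost everywhere on $\{p>0\}$. Multiplying the bounds proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of necessity in (iii)]
Let $v$ have a child $t$ in its district and a sibling $u$ that is not its child. Choose a path $v=a_0,\ldots,a_m=t$ of distinct vertices, with consecutive ones being siblings, and let $a_{i-1}$ and $a_i$ share a fair bit $K_i$. Let $v$ and $u$ also share a key $\theta$ that is uniform on $\{0,1\}^{\mathbb N}$.

The instrument of $v$ is a fair bit $Y$. The instrument of $u$ supplies a random continuous function $C:\{0,1\}^{\mathbb N}\to\{1,2,3\}$, where each of the countably many such functions has positive probability. For each $a_i$ that is a descendant of $v$, its instrument supplies an independent fair bit $S_i$, which we call a switch. For the other $i\ge1$ put $S_i=1$.

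The vertex $v$ reports the sequence $M$ obtained from $\theta$ by replacing its $n$th digit by $M_n=Y+K_1$. Put $\beta_i=K_i+K_{i+1}$ for $0<i<m$ and $\beta_m=K_m+M_n$. For $i\ge1$ the vertex $a_i$ reports $S_i\beta_i$, and $u$ reports $C(\theta)$.

The variables $M,Y,\beta_1,\ldots,\beta_{m-1}$ are independent and uniform, and $\sum_i\beta_i=Y$. Also $C(\theta)=C(M)$ with probability tending to one, since each continuous function depends on finitely many digits. The laws $P_n$ therefore converge in total variation to the law $P$ under which $u$ reports $C(M)$. All variables other than $M$ are discrete. So $P_n$ and $P$ have densities with respect to the product of fair coin tossing and counting measures.

Suppose that $P\in\M(G^+)$. The instruments take countably many joint values. We can thus fix the hidden variables of $G$ so that the outputs obey the almost sure relations of $P$ used below for every such value. Let $M(y,c)$ be the output of $v$ when $Y=y$ and $C=c$. It does not depend on the switches, which act at descendants of $v$.

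When all switches equal one, the reported bits sum to $y$. As $y$ reaches the other vertices only through $v$, we must have $M(0,c)\ne M(1,c)$.

When all switches equal zero, every descendant of $v$ other than $u$ is constant. Since $v$ is not a parent of $u$, the output $x(c)$ of $u$ then does not depend on $y$. It takes at most six values, allowing for the additional bit if $u$ lies on the path. The pair $(M(0,c),M(1,c))$ is a function of $x(c)$. Indeed, if $u$ is a descendant of $v$, the pair does not depend on $c$, and otherwise $c$ reaches $v$ only through $X_u=x(c)$. Both $c(M(0,c))$ and $c(M(1,c))$ equal the three-valued component of $x(c)$.

We obtain at most six triples $(M^0,M^1,j)$ with $M^0\ne M^1$, such that every $c$ satisfies $c(M^0)=c(M^1)=j$ for one of them. But continuous functions realize all assignments of values to these finitely many points, and each triple accounts for only one ninth of the assignments. This is a contradiction.
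\end{proof}

Part (iii) also settles the question for pointwise convergence.

\begin{corr}\label{cor:densities}
Suppose that every vertex of $G$ with a child in its own district has all its siblings among its children. Let $P_n\in\M(G)$ have densities $p_n$ with respect to a product of $\sigma$-finite measures on standard Borel spaces, and let $p_n$ converge almost everywhere to a probability density $p$. Then the measure with density $p$ belongs to $\M(G)$. The same statement holds for $\M(G^+)$ if and only if $G$ satisfies this condition.
\end{corr}

\begin{proof}
The theorem of \citet{scheffe:47} turns the assumed convergence into convergence in total variation, so Theorem~\ref{thm:main}(iii) applies. Conversely, the densities in the last counterexample converge in $L_1$, and hence almost everywhere along a subsequence.
\end{proof}

The instrumental variable graph $z\to a\to b$ and the graph $z\to a\to w\to b$ of \citet{verma:90}, in both of which $a$ and $b$ are siblings, satisfy the condition of Corollary~\ref{cor:densities}. Case~1 in the proof of (ii) uses only the instrument of $a$, and $z$ can serve this purpose. Without any augmentation, both models are thus closed under pointwise convergence of densities with respect to a product measure, while neither is closed in total variation for real-valued variables.

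Instruments cannot simply be dropped from the necessity statements. Two siblings joined by an arrow violate the conditions in (i) and (ii), yet they generate all bivariate distributions. We do not have a characterization of closure for all graphs without instruments.

\section{Acknowledgements}

Several ingredients are adapted from earlier work. The array of independent copies in Lemma~\ref{lem:cluster} is the inflation used by \citet{navascues:20} for finite state spaces. Taking limits through exchangeable arrays is familiar from the theory of graph and hypergraph limits \citep{diaconis:08,austin:08}, and the cluster point step follows the Young measure approach to Fatou's lemma \citep{balder:84}. The obstruction (\ref{eq:colour}) is classical in ergodic theory. Related obstructions were used for measurable matchings by \citet{laczkovich:88} and for games of incomplete information by \citet{simon:03}.

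\end{document}
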